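# Online Paging with a Non-Vanishing Regret: The Accuracy Threshold of a Predictor Is 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emek, Kutten, and Shi showed that a predictor of next arrival times that errs in $o(T)$ out of $T$ rounds gives online paging a vanishing regret with respect to the offline optimum. This paper asks what a predictor is worth when it may err in a constant fraction $\varepsilon$ of the rounds. For large caches, the optimal regret per round without a predictor is $1/e$. We prove that a predictor lowers this value if and only if its guaranteed accuracy $1-\varepsilon$ exceeds $1/e$. The threshold is the same when the accurate predictions are only required to be in the right relative order.

We also determine the optimal regret per round at both ends of the useful range. It is exactly $(1-\varepsilon)\ln\frac1{1-\varepsilon}$ for accuracies slightly above the threshold, and exactly $\varepsilon$ for $\varepsilon\le 1/6$. All these results extend to any fixed number of predictors, even under bandit access.

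## 1 Introduction

A cache replacement policy is commonly judged by how far its hit rate falls short of the best hit rate in hindsight. Learned policies try to close this gap by forecasting when each item will be used again. A forecaster that runs for a long time typically keeps making mistakes at a positive rate, so it is natural to ask which rates can be tolerated.

In the *paging* problem there are $n$ pages and a cache that holds $k<n$ of them, initially a given set $C_1$. The requests $\sigma_1,\dots,\sigma_T\in[n]$ arrive one per round. A request to a cached page is a *hit*. Any other request is a *miss*, upon which the algorithm loads the requested page and evicts another one. The cost of an algorithm is its expected number of misses. The input is fixed before the algorithm tosses its coins.

**NAT and regret.** Following [EKS21], we append the virtual requests $\sigma_{T+i}=i$ for $i\in[n]$. The *next arrival time* (NAT) of round $t$ is $A_t=\min\{t'>t:\sigma_{t'}=\sigma_t\}$. Belady's offline rule, which evicts the page requested furthest in the future, attains the minimum cost $\mathrm{OPT}$ [Bel66]. The *regret* of an algorithm is its cost minus $\mathrm{OPT}$. The following bound serves as our baseline.

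**Theorem 1.1.** *For all $k$ and $n$, there is a randomized online paging algorithm that uses no predictions and has regret at most $T/e$.*

The constant $1/e$ is optimal as $k\to\infty$, by Theorem 1.2 below.

### 1.1 Machine Learned Predictions

At the end of round $t$, a *NAT predictor* announces a prediction $a_t\in(t,T+n]$ for $A_t$. Its error is
$$\eta=|\{t\in[T]:a_t\ne A_t\}|.$$
Emek, Kutten, and Shi [EKS21] work under the *good predictor* assumption $\eta=o(T)$ and obtain regret $o(T)$. We assume only that $\eta\le\varepsilon T$, and call $1-\varepsilon$ the *accuracy*. The optimal regret per round is then
$$R_k(\varepsilon)=\sup_{n}\ \limsup_{T\to\infty}\ \frac1T\ \inf_{\mathtt{Alg}}\ \sup_{(\sigma,a):\,\eta\le\varepsilon T}\operatorname{regret}(\mathtt{Alg}),$$
where $\mathtt{Alg}$ ranges over the randomized online algorithms, which may know $k,n,T,\varepsilon$.

We are interested in large caches. An upper bound on $R(\varepsilon)$ means an upper bound on $\limsup_k R_k(\varepsilon)$, a lower bound refers to $\liminf_k R_k(\varepsilon)$, and an equality means both. Theorem 1.1 gives $R(\varepsilon)\le1/e$. Our question is the following.

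> How accurate must a NAT predictor be in order to reduce the regret at all?

### 1.2 Our Contribution

The answer is a sharp threshold.

**Theorem 1.2.** *If $1-\varepsilon\le 1/e$, then $R(\varepsilon)=1/e$. If $1-\varepsilon>1/e$, then $R(\varepsilon)<1/e$.*

*Both statements remain true if $\eta$ is replaced by the refined error of [EKS21], or by the least number of predictions whose removal leaves the others in the correct relative order.*

Thus a predictor that may be wrong in 63% of the rounds improves the worst-case guarantee, and one that may be wrong in 64% does not. For the error count $\eta$, we also find exact values below $1/e$.

**Theorem 1.3.**

*(a) For $0<\varepsilon\le1-1/e$, we have $R(\varepsilon)\ge(1-\varepsilon)\ln\frac1{1-\varepsilon}$. There is a constant $\varepsilon_1<1-1/e$ such that equality holds for all $\varepsilon\in[\varepsilon_1,1-1/e]$.*

*(b) For $0\le\varepsilon\le1/6$, we have $R(\varepsilon)=\varepsilon$.*

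By part (a), accuracy $1/e+\gamma$ yields regret $1/e-\frac e2\gamma^2+O(\gamma^3)$ per round. By part (b), the formula of part (a) fails for small $\varepsilon$. There, each error costs a full miss, even for a randomized algorithm that is free to hedge against the predictor.

We do not determine $R$ between $1/6$ and $\varepsilon_1$, where the upper bound $\min\{\varepsilon,1/e\}$ is within a factor $1.27$ of our lower bound. Our constants are not optimized, and the interval that the proof gives in part (a) is very short, of length about $10^{-11}$.

Finally, suppose that there are $M$ predictors and that an unknown one of them satisfies the error bound. In the *full information* model of [EKS21] the algorithm sees all predictions. In their *bandit* model it queries one predictor per round.

**Theorem 1.4.** *For every fixed $M$, Theorems 1.2 and 1.3 hold with $M$ predictors under both access models.*

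**Techniques.** Our algorithm tosses one fair coin to choose between two algorithms. The first, $\mathtt{Clock}$, evicts pages gradually as a dual clock advances, and slightly delays the eviction of pages that are expected soon. The delay pays off only if the clock moves, and the adversary can stall the clock. The second, $\mathtt{Rank}$, ignores the predictions. The main step shows that every stall makes one of the two algorithms beat its worst-case bound, by enough to cover all predictions wasted during the stall.

### 1.3 Related Work and Discussion

Paging with NAT predictions was introduced in [LV18] and studied further in [Roh20, Wei20, CZT+26, SPDD27]. These papers mainly bound the competitive ratio in terms of the $L_1$ error. In terms of the number of errors, [EKS21] prove regret $6\eta+5k$, also for their refined error. The best bound we know in terms of $\eta$ is $\eta+O(k)$, due to Skachkov, Ponomaryov, Dorn, and Demin [SPDD27]. It supplies the upper bound in Theorem 1.3(b). It improves on the baseline only for accuracy above $1-1/e$, whereas Theorem 1.2 needs accuracy above $1/e$.

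For several predictors, Eliáš, Kaplan, Mansour, and Moran [EKMM24] improve the full information bound of [EKS21], and Coşa and Eliáš [CE25] treat bandit access for metrical task systems. The models of [GPSS22, DEG+26] also allow a constant error rate, but they choose the erroneous rounds at random and study the competitive ratio. Here the adversary chooses these rounds.

Several of our tools are borrowed:

- $\mathtt{Rank}$ is Equitable [ACN00], in the random-priority form of OnlineMin [BMN15]. Our matroids describe the work function layers of [KP00].
- Without predictions, $\mathtt{Clock}$ is a variant of the primal-dual algorithm of [BBN12]. It uses the paging dual of [You94] and an exponential profile as in randomized ski rental [KMMO94].
- The first lower bound builds on the LRU stack model [SD72].
- The reduction for multiple predictors follows the epoch scheme of [EKS21].

Our contribution is the dependence on the accuracy. We prove the baseline Theorem 1.1 along the way because we need a refined form of it.

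### 1.4 Paper's Organization

Section 2 compares the error measures. Section 3 proves the upper bounds for one predictor, and Section 4 extends them to several predictors. The lower bounds are in Appendix A.

## 2 Measurements of Prediction Errors

Rounds $t,t'$ form an *inverted pair* if $A_t<A_{t'}$ and $a_t\ge a_{t'}$. The refined error $\eta^\circ$ of [EKS21] counts the rounds that have a wrong prediction and belong to an inverted pair. We define the *order error* $\tau$ as the minimum size of a set of rounds that meets every inverted pair. It depends only on how the predictions compare with each other.

Every inverted pair contains a round with a wrong prediction, and this round is counted by $\eta^\circ$. Hence
$$\tau\le\eta^\circ\le\eta .$$
For Theorem 1.2, it therefore suffices to prove the lower bound for $\eta$ and the upper bound for $\tau$.

## 3 Single NAT Predictor

### 3.1 Definitions and Notations for Analysis

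Each round $t\in[T]$ begins the *interval* $I_t=(t,A_t)$ of page $\sigma_t$. This interval *covers* the rounds $u\le T$ with $t<u<A_t$. It is *closed* if $A_t\le T$, in which case it *ends* in round $A_t$. It is *right* if $a_t=A_t$ and *wrong* otherwise.

**Lemma 3.1.** *Suppose that in each round, at most $k-1$ of the intervals that cover it are declared reserved. Then some algorithm hits at the end of every closed interval that is reserved in all the rounds it covers. The algorithm is online if the reservations are.*

*Proof.* On a miss, one of the $k$ cached pages has no reserved interval. Evict it. ∎

We define matroids $\mathcal M_0,\dots,\mathcal M_T$ of rank $k$ on $[n]$, with rank functions $\mathrm{rk}_t$ and spans $\mathrm{span}_t$. The only basis of $\mathcal M_0$ is $C_1$. Let $i=\sigma_t$.

- Round $t$ is *free* if some basis of $\mathcal M_{t-1}$ contains $i$. The bases of $\mathcal M_t$ are then those bases of $\mathcal M_{t-1}$ that contain $i$. This contracts $i$ and adds it back as a coloop, so
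$$\mathrm{rk}_t(X)=\mathrm{rk}_{t-1}(X+i)-1+\mathbf 1_{i\in X}.\tag{1}$$
- Otherwise round $t$ is *forced*. The bases of $\mathcal M_t$ are then the sets $B-j+i$, where $B$ is a basis of $\mathcal M_{t-1}$ and $j\in B$. This truncates the matroid and turns $i$ into a coloop, so
$$\mathrm{rk}_t(X)=\min\{\mathrm{rk}_{t-1}(X),k-1\}+\mathbf 1_{i\in X}.\tag{2}$$

An interval is *kept* if it ends in a free round. Let $\mathcal S$ be the set of kept intervals.

**Lemma 3.2.** *There are exactly $\mathrm{OPT}$ forced rounds. Every round is covered by at most $k-1$ kept intervals, and $T-\mathrm{OPT}\le|\mathcal S|+k$.*

*Proof.* Tracing a basis of $\mathcal M_T$ backwards gives a schedule that misses exactly in the forced rounds. This schedule holds the page of each kept interval throughout the interval, which gives the bound $k-1$. A free round that ends no interval is the first request to a page of $C_1$, so there are at most $k$ such rounds.

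It remains to show that this schedule is optimal. Take any schedule, and track the rank in $\mathcal M_t$ of its cache after round $t$. By (1), a free round leaves this rank unchanged on a hit and lowers it by at most one on a miss. By (2), a forced round raises it by one on a hit and does not lower it on a miss. The rank starts at $k$ and never exceeds $k$. So the schedule has at least as many misses in free rounds as hits in forced rounds. ∎

### 3.2 The Algorithm Rank

$\mathtt{Rank}$ draws independent uniform priorities $\xi_i\in[0,1]$ for $i\in[n]$. After round $t$, its cache is the greedy basis
$$B_t=\{i: i\notin\mathrm{span}_t(\{j:\xi_j<\xi_i\})\}.$$
We have $\sigma_t\in B_t$. By (1) and (2), a page other than $\sigma_t$ that lies in $\mathrm{span}_{t-1}(X)$ also lies in $\mathrm{span}_t(X)$. Hence $B_t\subseteq B_{t-1}+\sigma_t$, and $\mathtt{Rank}$ is a valid paging algorithm.

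Fix $c\in[1/3,2/5]$ and put $b=c-1-\ln c$. Let $X_s$ contain each page independently with probability $s$, and define
$$h_t(s)=\Pr[\sigma_t\in\mathrm{span}_{t-1}(X_s-\sigma_t)],\qquad g_t=\int_{1-c}^1(1-h_t(s))\,ds\ \ge 0 .$$

**Lemma 3.3.** $\operatorname{regret}(\mathtt{Rank})\le c\,(T-\mathrm{OPT})+b\cdot\mathrm{OPT}-\sum_t g_t$.

*Proof.* The miss probability in round $t$ is $\int_0^1h_t(s)\,ds$, which equals one in a forced round. So the regret is $\int_0^1\sum_{t\text{ free}}h_t(s)\,ds$.

Let $\Phi_t=\mathbb E\,\mathrm{rk}_t(X_s)$. Then $\Phi_0=ks\le\Phi_T$. By (1), a free round lowers $\Phi$ by $(1-s)h_t(s)$. By (2), a forced round raises it by at most $s$. Therefore
$$\sum_{t\text{ free}}h_t(s)\le\mathrm{OPT}\cdot\frac{s}{1-s}.$$
The integral of the left side over $[0,1-c]$ is thus at most $b\cdot\mathrm{OPT}$. Its integral over $[1-c,1]$ equals $c(T-\mathrm{OPT})-\sum_tg_t$. ∎

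Taking $c=1/e$ gives $b=1/e$ and proves Theorem 1.1.

The next lemma shows where the slack $g_t$ is large. In a set $J$ of consecutive rounds, a *repeat* is a round whose page was requested earlier in $J$.

**Lemma 3.4.** *If $J$ contains $N$ repeats and $m$ forced rounds, then $\sum_{t\in J}g_t\ge N/6-m$.*

*Proof.* Fix a set $X$ of pages. Let $V$ be the set of pages requested so far in $J$, and let
$$\Psi=\max_B|(V\setminus X)\setminus B|,$$
where $B$ ranges over the current bases. Then $\Psi\ge0$, and initially $\Psi=0$. A forced round raises $\Psi$ by at most one, and a free round does not raise it.

Consider a free repeat $t$ whose page $i$ lies in $\mathrm{span}_{t-1}(X)\setminus X$. For every basis $B\ni i$ of $\mathcal M_{t-1}$, some $j\in X$ lies outside the span of $B-i$. The basis $B-i+j$ omits one more page of $V\setminus X$ than $B$ does. So no maximizing basis contains $i$, and round $t$ lowers $\Psi$.

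Taking $X=X_s$ and averaging shows that $h_t(s)$ sums to at most $m/(1-s)$ over the free repeats. There are at least $N-m$ free repeats, so
$$\sum_{t\in J}g_t\ge\int_{1-c}^{1-c/2}\Big(N-m-\frac m{1-s}\Big)ds=\frac c2(N-m)-m\ln2\ge\frac N6-m.\qquad∎$$

### 3.3 The Algorithm Clock

Fix $0<\delta\le1/20$ and $0<\kappa\le10^{-8}\delta^2$, and let $k$ be sufficiently large in terms of $\delta$ and $\kappa$. Put
$$c=e^{\kappa-1},\qquad b=c-\kappa,\qquad\Delta=2\kappa,\qquad K=k-k^{2/3},\qquad W=\lfloor\delta K\rfloor .$$
Then $b=c-1-\ln c$, as in Section 3.2. Moreover $c\le2/5$, $b\ge1/3$, and $c-2\Delta\ge1/3$.

Predictions enter $\mathtt{Clock}$ only through a *watch rule*. This is a deterministic online rule that, in each round, marks some of the intervals covering that round as *watched*. It uses only the predictions of earlier rounds. Sections 3.5 and 3.6 give two such rules.

Each interval carries an *age* $y$, a *missing fraction* $q$, and the integral $Q=\int q\,dy$, all initially zero. Its *mass* is $p=1-q$, and we write $P=\int p\,dy=y-Q$. Its *target* is
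$$\begin{cases}\min\{1,c+Q\}-\Delta\cdot\mathbf 1_{\text{watched}}&\text{if }y<2,\\ 1&\text{if }y\ge2.\end{cases}$$
While an interval covers the present round, $q$ is raised to the target whenever it is below it. The value $q$ never decreases. Each interval also draws an independent uniform threshold in $[0,1]$.

After seeing $\sigma_t$, $\mathtt{Clock}$ handles the intervals that cover round $t$ as follows.

1. Apply the watch rule and update the values $q$.
2. While the total mass of these intervals exceeds $K$, advance a continuous clock. Their ages grow at the rate of the clock, and their values $Q$ and $q$ evolve accordingly.
3. Call an interval *wanted* if its threshold is at most its mass. If at least $k$ intervals are wanted and $I_{t-1}$ covers $t$, then *reject* $I_{t-1}$ permanently.
4. Reserve the wanted intervals that are not rejected, and serve $\sigma_t$ as in Lemma 3.1.

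Step 2 terminates because an interval of age $2$ has mass zero. To see that Step 4 is valid, let $I_u$ be the reserved interval that began last. Masses never increase, so all the reserved intervals were wanted in round $u+1$. As $I_u$ was not rejected, there are at most $k-1$ of them.

Steps 1 and 2 do not depend on the thresholds. Let $z_t$ be the clock value at the beginning of round $t$, with $z_1=0$, and let $Z$ be its final value.

Write $\bar p=(1-c-Q)^+$. Once an interval covers a round, it has $q\ge c-\Delta\ge1/3$. In particular, $\bar p=0$ from age $2$ on. The definition of the target then gives
$$Q\ge y/3,\qquad \bar p\le p\le\bar p+\Delta,\qquad p\ge1/3\ \text{ whenever } y\le1/2.\tag{3}$$
For the last inequality, $Q'=q\le c+Q$ implies $q\le ce^y$, and $ce^{1/2}\le2/3$.

Call an interval *live* if it is the latest interval of its page and has age less than $2$.

**Lemma 3.5.** *At every moment, at most $13K$ intervals are live.*

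*Proof.* At the end of a round, split the live intervals by age into four ranges of length $1/2$. In one range, let $I_u$ be the interval that began last. At the end of round $u$, the others covered $u$ and had age at most $1/2$, hence mass at least $1/3$. So the range holds at most $3K+1$ intervals. The next round adds at most one live interval, and $4(3K+1)+1\le13K$. ∎

Using the final values of the variables of an interval $I$, define its *charge*
$$\rho_I=\begin{cases}q-Q&\text{if $I$ is kept},\\ P-p&\text{if $I$ is closed and not kept},\\ P&\text{if $I$ is not closed}.\end{cases}$$

**Lemma 3.6.** *We have $Z\le2T/K$ and $\operatorname{regret}(\mathtt{Clock})\le\sum_I\rho_I+O(k+Tk^{-1/3})$.*

*Proof.* The number of wanted intervals in a round is a sum of independent indicators with mean at most $K$. By Chebyshev's inequality, each interval is rejected with probability at most $k^{-1/3}$. So $\mathtt{Clock}$ has at least $\sum_{I\text{ closed}}p_I-Tk^{-1/3}$ hits in expectation. By Lemma 3.2,
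$$\operatorname{regret}(\mathtt{Clock})\le|\mathcal S|-\sum_{I\text{ closed}}p_I+k+Tk^{-1/3}.$$

The clock runs only while the total mass exceeds $K$, so $KZ\le\sum_IP_I\le2T$. Lemma 3.2 also gives $\sum_{I\in\mathcal S}y_I\le kZ$. Hence
$$0\le\sum_IP_I-\sum_{I\in\mathcal S}y_I+O(Tk^{-1/3}).$$
Add the two displayed inequalities and use $1-p+P-y=q-Q$. ∎

A kept interval that ends in round $A$ is *caught* if its final age is at least $2$, or if it is watched in every round of $[A-W,A-1]$ that it covers. A round $t>W$ is *slow* if $z_t-z_{t-W}<3\Delta$. Let $w_I\le 2$ be the amount of age that $I$ has gained while watched and live.

**Lemma 3.7.** *Every interval $I$ has the following properties.*

1. *If $I$ is kept, then $\rho_I\le c$.*
2. *If $I$ is caught and ends in a round that is not slow, then $\rho_I\le c-\Delta$.*
3. *At every moment, $P_I\le b+3\Delta w_I$.*
4. *If $I$ is closed, is not kept, and has final age at most $1/2$, then $\rho_I\le b-1/3$.*

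*Proof.* Part 1 follows from $p\ge\bar p$. In part 4, we have $P\le2y/3\le1/3\le p$, so $\rho_I\le0\le b-1/3$.

For part 2, if the final age is at least $2$, then $q-Q\le1/3\le c-\Delta$. Otherwise, let $Q$ denote the final value. It suffices to show that all targets of $I$ were at most $c+Q-\Delta$. This holds in the last $W$ rounds because $I$ is watched in them. An earlier target was at most $c+Q-(z_A-z_{A-W})/3$, since $q\ge1/3$. This suffices because round $A$ is not slow.

For part 3, let $\chi(y)$ indicate that $I$ is watched and live at age $y$, and put $c'=c-\Delta w_I\ge1/3$. As long as $c+Q<1$, we have $Q'\ge c+Q-\Delta\chi$, and hence $c+Q\ge c'e^y$. It follows that $p\le(1-c'e^y)^++\Delta\chi$ at all ages so far. Integrating gives
$$P\le c'-1-\ln c'+\Delta w_I=b+\ln(c/c')\le b+3\Delta w_I.\qquad∎$$

### 3.4 Counting the Slow Rounds

Let $y(t)$ be the final age of the interval that ends in round $t$. If $t$ is the first request to its page, set $y(t)=\infty$ when $z_t>0$. When $z_t=0$, set $y(t)=0$ and call $t$ a *warm-up* round. By Lemma 3.5, there are $O(k)$ warm-up rounds.

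**Lemma 3.8.** *For all rounds $t_1\le t_2$,*
$$\sum_{t=t_1}^{t_2}\min\{1,y(t)\}\le40K(z_{t_2}-z_{t_1}+\Delta).$$

*Proof.* Rounds with $z_t=0$ contribute nothing, so we may assume $z_{t_1}>0$. Let $F$ be the sum of $\bar p$ over the live intervals.

A request that ends an interval raises $F$ by $\min\{1-c,Q\}$, and a first request raises it by $1-c$. In both cases the increase is at least $\min\{1,y(t)\}/3$. Otherwise, $F$ changes only while the clock runs. It then decreases continuously, at rate at most $13K$.

At the end of each round $F\le K+1$, so $F\le K+2$ at all times. While the clock runs, (3) and Lemma 3.5 give $F\ge K-13K\Delta$. Since $F$ decreases at no other time, this lower bound holds at all times once the clock has moved. Therefore
$$\frac13\sum_{t=t_1}^{t_2}\min\{1,y(t)\}\le13K(z_{t_2}-z_{t_1})+13K\Delta+2 .$$
The lemma follows because $K\Delta\ge6$ for large $k$. ∎

Let $f_t=1$ if round $t$ is forced and ends an interval of age at most $1/2$, and let $f_t=0$ otherwise. By Lemma 3.7(4), $f_t/3$ is slack in the bound for $\mathtt{Clock}$, just as $g_t$ is slack in the bound for $\mathtt{Rank}$. The next lemma shows that the two together pay for the slow rounds.

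**Lemma 3.9.** *The number of slow rounds is at most $72\sum_t(g_t+f_t)+O(k)$.*

*Proof.* Let $\nu=640\Delta/\delta$, so that $3\Delta\le\nu\le\delta/20000$. Let $J_j$ be the set of rounds $t$ with $j\nu\le z_t<(j+1)\nu$. Fix $j$ such that $J_j$ contains a slow round. Put $J=J_{j-2}\cup J_{j-1}\cup J_j$, and let $\omega$ be the number of warm-up rounds in $J$.

Greedily choose slow rounds $t_1<\dots<t_\ell$ in $J_j$ that are at least $W$ apart, so that $J_j$ has at most $\ell W$ slow rounds. The windows $[t_i-W,t_i-1]$ are disjoint and lie in $J$.

*The set $J$ has many repeats.* By Lemma 3.8, $\min\{1,y(t)\}$ sums to at most $160K\Delta\le\nu W/2$ over each window. So at least $W/2$ rounds $u$ of each window have $y(u)\le\nu$. Suppose that such a round is not a warm-up round, and let $u'$ be the previous request to its page. Then
$$z_{u'+1}=z_u-y(u)\ge j\nu-3\Delta-\nu\ge(j-2)\nu .$$
Thus $u'\in J$, unless $u'$ is the round immediately before $J$. Hence $J$ has at least $\ell W/2-1-\omega$ repeats.

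*Few forced rounds of $J$ have $f_t=0$.* By Lemma 3.8, at most $80K(3\nu+\Delta)\le320K\nu$ rounds of $J$ have $y(t)>1/2$. Hence $J$ has at most $\sum_{t\in J}f_t+320K\nu+\omega$ forced rounds.

Lemma 3.4 now gives
$$\sum_{t\in J}(g_t+f_t)\ge\frac{\ell W}{12}-1-320K\nu-2\omega\ge\frac{\ell W}{24}-2\omega,$$
where we used $1+320K\nu\le\delta K/48\le W/24$. Sum over $j$, noting that each round belongs to at most three of the sets $J$. ∎

Let $\mathtt{Mix}$ be the algorithm that tosses a fair coin once and then runs either $\mathtt{Rank}$ or $\mathtt{Clock}$.

**Theorem 3.10.** *For every watch rule, if $U$ is the number of kept intervals that are not caught, then*
$$\operatorname{regret}(\mathtt{Mix})\le bT+\kappa U+\frac12\sum_{I\notin\mathcal S}(\rho_I-b)^++O(k+Tk^{-1/3}).$$

*Proof.* Lemmas 3.2 and 3.3 give
$$\operatorname{regret}(\mathtt{Rank})\le bT+\kappa|\mathcal S|-\sum_tg_t+k.$$
Let $D$ be the number of slow rounds. Each round ends at most one interval, so Lemma 3.7 gives
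$$\sum_I\rho_I\le bT+\kappa|\mathcal S|-\Delta(|\mathcal S|-U-D)+\sum_{I\notin\mathcal S}(\rho_I-b)^+-\frac13\sum_tf_t .$$
Since $72\Delta\le1/3$, Lemma 3.9 gives $\Delta D\le\sum_t(g_t+f_t/3)+O(k)$. Apply Lemma 3.6 and average the two regret bounds. The terms in $|\mathcal S|$ cancel because $\Delta=2\kappa$. ∎

### 3.5 Watching by Predicted Times

Take $\delta=1/20$. The first watch rule watches $I_t$ in round $u$ if $a_t\le T$ and $a_t-W\le u<a_t$.

**Lemma 3.11.** *The clock advances by at most $1/4$ during any $W$ consecutive rounds.*

*Proof.* Suppose otherwise, and let $u$ be the first of these rounds. Consider a moment in them at which the clock is running and has advanced by at least $1/4$. At this moment, the total mass exceeds $K$.

At most $W$ of the covering intervals began in round $u-1$ or later. The others had total mass at most $K$ at the end of round $u-1$. For each of them, $Q$ has since grown by at least $1/12$. By (3), if its mass was $p_0$, then its mass is now at most $(p_0-1/12)^++\Delta\le\frac{11}{12}p_0+\Delta$. Only live intervals have positive mass. So the total is at most $W+\frac{11}{12}K+13K\Delta\le K$, a contradiction. ∎

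**Theorem 3.12.** *With this watch rule, $\operatorname{regret}(\mathtt{Mix})\le bT+\kappa\eta+O(k+Tk^{-1/3})$.*

*Proof.* We show that in Theorem 3.10, a wrong interval contributes at most $\kappa$ and a right interval contributes nothing. For kept intervals, this holds because every right kept interval is caught.

Let $I\notin\mathcal S$. Lemma 3.11 gives $w_I\le1/4$, so $P\le b+\Delta$ by Lemma 3.7(3). This settles the case in which $I$ is wrong. If $I$ is right and not closed, then it is never watched, and $\rho_I\le b$.

Finally, let $I$ be right and closed, with final mass $p$. If $p\ge\Delta$, then $\rho_I=P-p\le b$. Suppose that $p<\Delta$. The rounds in which $I$ is watched are the last rounds it covers, and we claim that its mass is constant during them.

- If its final age is below $2$, then all its targets in these rounds are at most $1-\Delta$. So its final value of $q$ was attained earlier.
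- Otherwise, it reached age $7/4$ before being watched. It then already had $q=\min\{1,ce^{7/4}\}=1$.

Before these rounds, $P\le b$ by Lemma 3.7(3). Hence $\rho_I\le b+p/4-p\le b$. ∎

For $\varepsilon$ slightly below $1-1/e$, choose $\kappa$ so that $c=1-\varepsilon$. Then
$$R(\varepsilon)\le b+\kappa\varepsilon=c(1-\kappa)=(1-\varepsilon)\ln\frac1{1-\varepsilon}.$$
Theorem 1.1 covers $\varepsilon=1-1/e$. This proves the upper bound in Theorem 1.3(a).

The upper bound in Theorem 1.3(b) comes from the following result.

**Theorem 3.13** ([SPDD27, Lemma 3.1]). *Suppose that the caches start empty and that the NAT of the last request to a page is defined as $T+1$. Consider the rule that evicts a page whose predicted time is at most the present round if there is one, and otherwise a page with the largest prediction. Its cost is at most the offline optimum plus the number of wrong predictions.*

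Capping our predictions at $T+1$ creates no errors, and the different initial cache changes the regret by $O(k)$. So regret $\eta+O(k)$ is attainable, and $R(\varepsilon)\le\varepsilon$.

### 3.6 Watching by Predicted Order

When only $\tau$ is bounded, the value of a prediction need not indicate when the page will return. The second watch rule therefore tracks which ranges of predictions are currently returning.

Fix an integer $r\ge2$, and put $L=14r^3$, $H=rL$, and $\delta=1/(rH)$. Divide time into *blocks* of $W$ rounds and *phases* of $H$ blocks.

At the beginning of a phase, sort the live intervals by their predictions. Cut this list into $L$ consecutive *buckets* of size at most $K/r^3$, which is possible by Lemma 3.5. A bucket is *heavy* in a block if at least $W/r$ of its intervals end in that block. The rule watches:

- every interval, during the first $HW$ rounds that it covers; and
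- throughout each block, the intervals of every bucket that was heavy in one of the preceding $r$ blocks of the phase.

At most $r$ buckets are heavy in a block. So at most $HW+r^2\cdot K/r^3\le2K/r$ intervals are watched at a time.

**Lemma 3.14.** *With this watch rule, $U\le\tau+6T/r+O(k)$.*

*Proof.* Remove at most $\tau$ intervals from $\mathcal S$ to obtain a set $\mathcal G$ without inverted pairs. Consider the intervals of $\mathcal G$ that end in a given phase. Those that began in the phase are caught, and so are those of age at least $2$ at its beginning. Each of the others *occupies* the pair consisting of its bucket and the block in which it ends.

In $\mathcal G$, the predictions increase with the ending round. So the occupied pairs form a chain in the product order, and there are at most $H+L\le2H$ of them. The occupied pairs that are not heavy account for at most $2HW/r$ intervals.

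Split the phase into $L$ groups of $r$ consecutive blocks. The occupied pairs of a bucket and a group also form a chain, so there are at most $2L$ of them. Fix one, and list the blocks of the group in which the bucket is heavy. If block $j$ is third or later in this list, then the bucket is watched throughout blocks $j-1$ and $j$. Its kept intervals that end in block $j$ are therefore caught. The first two blocks of the list account for at most $2W$ intervals.

In total, at most $2HW/r+4LW=6HW/r$ intervals of $\mathcal G$ end uncaught in each phase. ∎

**Theorem 3.15.** *With this watch rule, $\operatorname{regret}(\mathtt{Mix})\le bT+\kappa\tau+18\kappa T/r+O(k+Tk^{-1/3})$.*

*Proof.* By Lemma 3.6, $\sum_Iw_I\le(2K/r)Z\le4T/r$. Lemma 3.7(3) then gives $\frac12\sum_{I\notin\mathcal S}(\rho_I-b)^+\le12\kappa T/r$. Combine this with Theorem 3.10 and Lemma 3.14. ∎

Suppose that $\tau\le(1-1/e-\gamma)T$ for some $\gamma>0$. Choose $r\ge36/\gamma$ and $\kappa=\min\{10^{-8}\delta^2,\gamma/4\}$. As $T\to\infty$ and then $k\to\infty$, the regret per round is at most
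$$e^{\kappa-1}-\frac\kappa e-\frac{\kappa\gamma}2\ \le\ \frac1e+\kappa^2-\frac{\kappa\gamma}2\ <\ \frac1e .$$
Together with Theorem 1.1, this proves the upper bounds in Theorem 1.2.

## 4 Multiple NAT Predictors

We use the following result on adversarial bandits.

**Theorem 4.1** ([AB09]). *For $M$ arms and $E$ rounds with obliviously chosen losses in $[0,1]$, there is a bandit algorithm whose expected loss exceeds that of the best arm by $O(\sqrt{ME})$.*

*Proof of Theorem 1.4.* The lower bounds carry over by taking $M$ identical predictors. For the upper bounds, it suffices to treat bandit access. For fixed $k$, each bound of Section 3 has the form $\alpha T+\beta\cdot\mathrm{err}+O(k)$, where $\mathrm{err}$ is $\eta$ or $\tau$.

Divide time into epochs of length $\theta=\lceil T^{1/3}\rceil$. For each epoch and each predictor, consider a fresh copy of the single-predictor algorithm that starts from $C_1$. Fix the coins of all copies in advance. Define the loss of a predictor in an epoch as the number of misses of its copy divided by $\theta$. These losses are oblivious.

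Use Theorem 4.1 to choose one predictor per epoch. Query it throughout the epoch and simulate its copy. On a real miss, evict a page that is absent from the updated simulated cache. A real miss on a simulated hit reduces the difference between the two caches by one. This difference can grow only on a real hit with a simulated miss, and then by at most one. So following the copy costs at most $k$ extra misses per epoch. Likewise, the optima of the epochs sum to at most $\mathrm{OPT}$ plus $k$ per epoch.

The errors of a predictor in the epochs sum to at most its total error. For $\eta$, replace each prediction that points beyond the epoch by the virtual arrival time of its page. This creates no errors. For $\tau$, leave the predictions unchanged, since the watch rule only compares them. Lemma 3.14 uses only inverted pairs of closed intervals, and these are inverted in the whole input too.

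The regret is therefore at most $\alpha T+\beta\cdot\mathrm{err}^{\min}+O((k+\sqrt M)T^{2/3})$, where $\mathrm{err}^{\min}$ is the error of the best predictor. ∎

## Appendix A. Regret Lower Bounds

Regret always lies in $[0,T]$. By averaging, it therefore suffices to give a random input on which every deterministic algorithm has the claimed expected regret, and on which $\eta\le\varepsilon T$ holds with probability arbitrarily close to one.

### A.1 Accurate Predictions That Do Not Help

**Lemma A.1.** *If $0<x<1$ and $x>1-\varepsilon$, then $R(\varepsilon)\ge x\ln(1/x)$.*

Letting $x$ decrease to $\max\{1-\varepsilon,1/e\}$ gives the lower bounds in Theorems 1.2 and 1.3(a).

*Proof.* Define
$$\psi(v)=\frac{(1-x)v}{x+(1-x)v},\qquad\varphi=\int_0^1\psi(v)\,dv=1-\frac{x\ln(1/x)}{1-x},\qquad m=\Big\lfloor\frac{k-2-k^{2/3}}\varphi\Big\rfloor .$$

**The input.** The input consists of many epochs. Each epoch begins with requests to $m$ fixed *starter* pages, followed by $L$ *main* rounds. The *pool* is the set of the $m$ most recently requested pages. Some main rounds are *entry* rounds, which request a page not yet requested in the epoch. Every other main round requests a uniformly random page of the pool.

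In the first epoch, each main round is an entry round independently with probability $x$. Let $N$ be the number of pages that enter.

For each epoch except the last, draw an independent uniformly random bijection $\pi$ from its main rounds to those of the next epoch. In each main round $t$, predict $a_t=\pi(t)$. If $t$ is the last request in the epoch to a non-starter page, make $\pi(t)$ an entry round that requests this page. The next epoch has no other entry rounds. In all remaining rounds, predict $t+1$.

The same $N$ pages enter in every epoch, and every epoch except the last has at least $N$ right predictions. Since $N$ is binomial with mean $xL$, we have $\eta\le\varepsilon T$ with probability close to one when $L$ and the number of epochs are large. Given $N$, the entry rounds of an epoch form a uniformly random $N$-subset. So within each single epoch, the entry indicators are independent with mean $x$.

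**Online hits.** The bijections are independent of the choices from the pool. Hence a non-entry main round is a hit with probability at most $k/m$. An entry round is a hit only if its page was cached at the start of the epoch. The expected number of hits per epoch is thus at most $(1-x)Lk/m+k+m$.

**Offline hits.** For a main round $t$, let $Y_t$ count the pages in the pool after round $t$ that are requested again before they leave the pool. To define $Y_t$ near the end of the epoch, continue the epoch with fictitious independent rounds.

Suppose that $u$ pages of this pool have so far neither been requested nor left. They are the $u$ least recently requested pages of the present pool. In the next round, one of them leaves with probability $x$, and one of them is requested with probability $(1-x)u/m$. It follows that $Y_t$ is a sum of independent indicators with means $\psi(u/m)$ for $u=1,\dots,m$. Therefore $\mathbb EY_t\le m\varphi+1\le k-1-k^{2/3}$, and Chebyshev's inequality gives $\Pr[Y_t\ge k]\le k^{-1/3}$.

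Take the intervals that end in non-entry main rounds. Discard those that begin before the main rounds or in a round $t$ with $Y_t\ge k$. Among the remaining intervals that cover a given round, let $I_t$ be the last to begin. All of them are counted by $Y_t\le k-1$. By Lemma 3.1, the optimum has at least $(1-x)L-m-Lk^{-1/3}$ hits per epoch in expectation.

Let $L\to\infty$ and then $k\to\infty$. The resulting lower bound on the regret per round tends to $(1-x)(1-\varphi)=x\ln(1/x)$. ∎

### A.2 Errors That Cost a Full Miss

**Lemma A.2.** *If $0<\varepsilon\le1/6$, then $R(\varepsilon)\ge\varepsilon$.*

*Proof.* Let $\ell=k-1$. We use a dummy page and three groups $U,V,S$ of $\ell$ pages each. A *period* has $3\ell$ rounds. It begins with the *double block* $u_1,v_1,\dots,u_\ell,v_\ell$, where $u_i\in U$ and $v_i\in V$. A fair coin then determines its *final block* and the roles of the groups in the next period.

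- On heads, request $u_1,\dots,u_\ell$ and set $(U,V,S)\leftarrow(V,U,S)$.
- On tails, request the dummy page $\ell$ times and set $(U,V,S)\leftarrow(V,S,U)$.

In the double block, predict that $u_i$ returns in round $i$ of the final block, and that $v_i$ returns in round $2i-1$ of the next double block. These predictions do not depend on the coin. In the final block, predict that $u_i$ returns in round $2i$ of the next double block, and that the dummy page returns in the next round. Heads causes no errors, and tails causes $\ell+1=k$ errors.

We count the hits in a final block together with the following double block. Suppose that the online algorithm holds $j$ pages of $U$ when the coin is tossed. On heads it has at most $j+k$ hits. On tails it has at most $\ell+(k-j)$ hits, because the next double block requests only pages of $V\cup S$. Its expected number of hits is at most $k+\ell/2$.

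On heads, the offline algorithm reserves the two intervals of each $u_i$ that begin in the period. On tails, it reserves the interval of each $v_i$. For each index $i$, every round is covered by at most one reserved interval of that index, so Lemma 3.1 applies. This gives $2\ell$ hits on heads and, counting the dummy page, at least $2\ell-1$ hits on tails. The expected regret per period is thus at least
$$2\ell-\frac12-k-\frac\ell2=\frac k2-2 .$$

Fix $0<\lambda<6\varepsilon$. Run $\lfloor\lambda T/(3\ell)\rfloor$ periods, and fill the remaining rounds with correctly predicted requests to the dummy page. The first and last periods change the counts by $O(k)$. As $T\to\infty$, the error rate converges in probability to $\lambda k/(6\ell)$, which is below $\varepsilon$ for large $k$. The expected regret per round is asymptotically at least $\lambda(k/2-2)/(3\ell)$, which tends to $\lambda/6$ as $k\to\infty$. Letting $\lambda\to6\varepsilon$ proves the lemma, and with it Theorem 1.3(b). ∎

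## References

[AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.

[ACN00] D. Achlioptas, M. Chrobak, and J. Noga. Competitive analysis of randomized paging algorithms. *Theoretical Computer Science*, 2000.

[BBN12] N. Bansal, N. Buchbinder, and J. Naor. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM*, 2012.

[Bel66] L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 1966.

[BMN15] G. S. Brodal, G. Moruz, and A. Negoescu. OnlineMin: A fast strongly competitive randomized paging algorithm. *Theory of Computing Systems*, 2015.

[CE25] M. G. Coşa and M. Eliáš. Learning-augmented algorithms for MTS with bandit access to multiple predictors. arXiv:2506.05479.

[CZT+26] P. Chen, H. Zhao, X. Tang, Y. Wang, and S. Deng. Towards optimal robustness in learning-augmented paging. ICML 2026. arXiv:2606.01342.

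[DEG+26] J. Dallot, Y. Emek, Y. Gil, M. Pacut, and S. Schmid. Online algorithms with unreliable guidance. arXiv:2602.20706.

[EKMM24] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413.

[EKS21] Y. Emek, S. Kutten, and Y. Shi. Online paging with a vanishing regret. ITCS 2021. arXiv:2011.09439.

[GPSS22] A. Gupta, D. Panigrahi, B. Subercaseaux, and K. Sun. Augmenting online algorithms with ε-accurate predictions. NeurIPS 2022.

[KMMO94] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

[KP00] E. Koutsoupias and C. H. Papadimitriou. Beyond competitive analysis. *SIAM Journal on Computing*, 2000.

[LV18] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.

[Roh20] D. Rohatgi. Near-optimal bounds for online caching with machine learned advice. SODA 2020.

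[SD72] J. R. Spirn and P. J. Denning. Experiments with program locality. AFIPS Fall Joint Computer Conference, 1972.

[SPDD27] D. Skachkov, D. Ponomaryov, Y. Dorn, and A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.

[Wei20] A. Wei. Better and simpler learning-augmented online caching. APPROX 2020.

[You94] N. E. Young. The k-server dual and loose competitiveness for paging. *Algorithmica*, 1994.
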